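\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{claim}{Claim}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof and a Correction of the Convergence Theorem\\
for $Q(\sigma,\lambda)$ Control in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $Q(\sigma,\lambda)$ algorithm of Yang, Shi, Zheng, Meng and Pan connects
$Q^{\pi}(\lambda)$ ($\sigma=0$) with Sarsa$(\lambda)$ ($\sigma=1$). Their main
theorem asserts that, for small $\lambda$, the control iteration converges
exponentially to the optimal value function under arbitrary behavior policies.
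That statement cannot be proved as written: a two-state example refutes it for
every $\sigma>0$. We prove a corrected theorem from one identity and the
triangle inequality. It keeps the original hypotheses, restores a missing bias
term, and has a smaller contraction factor whenever $0<\sigma<1$. The same
identity determines exactly which behavior policies give convergence to the
optimal value function. The range of $\lambda$ grows from
$\lambda<\frac{1-\gamma}{2\gamma}$ to
$\lambda<\sigma+\frac{1-\gamma}{2\gamma}$. The factor, the bias term and the
range are all sharp.
\end{abstract}

\section{Introduction}
A reinforcement learning agent often learns about one policy from experience
produced by another. Temporal-difference (TD) methods with eligibility traces
pass each TD error back over many steps \cite{sutton1988,watkins1989}, so a
mismatch between the two policies can affect both their stability and their
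limit.

The $Q(\sigma)$ algorithm \cite{deasis2018} blends sampled and expected TD
errors through a parameter $\sigma$. Yang et al.\ \cite{yang2018} added traces
and obtained $Q(\sigma,\lambda)$; Dumke \cite{dumke2017} also proposed a trace
version. The main result of \cite{yang2018} is its Theorem~3, on exponential
convergence of the control algorithm to the optimal value function
$q^*$.\footnote{All statements and theorem numbers quoted from \cite{yang2018}
refer to the arXiv version of February 2018.} The argument there splits the
update into two multi-step operators and quotes a contraction result for each.

Two special cases have rigorous analyses. For $\sigma=0$, Harutyunyan et al.\
\cite[Lemma~2]{harutyunyan2016} prove convergence to $q^*$ when
$\lambda<\frac{1-\gamma}{2\gamma}$. Their resolvent calculation is the simplest
earlier proof we know, and the closest to ours. For $\sigma=\lambda$ the operator
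is that of Peng's $Q(\lambda)$, and Kozuno et al.\
\cite[Theorem~2]{kozuno2021} prove that a fixed behavior policy gives
convergence to a generally biased limit. Recent extensions of these two cases
appear in \cite{ok2026} and \cite{daley2026}, respectively.

The bias in the second case already conflicts with the theorem of
\cite{yang2018}, which raises a question: \emph{how much of that theorem is true,
and how little is needed to prove it?} Our answer comes from keeping the update
in one piece. In its one-step recursion, sampling and the trace contribute the
same term with weights $\sigma$ and $-\lambda$. We add these two contributions
and then take norms.

This paper makes three contributions:
\begin{itemize}
\item We prove one error bound for all $\sigma$ (Theorem~\ref{thm:op}), with no
matrix inverse and no quoted result about multi-step operators.
\item We deduce the corrected control theorem (Theorem~\ref{thm:main}), with
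necessary and sufficient conditions for convergence to $q^*$. The convergence and
rate announced in \cite{yang2018} follow when exploration decays fast enough.
\item We give a single example that refutes the original statement and shows
that our constants cannot be improved (Section~\ref{sec:ex}).
\end{itemize}

\section{Framework and Notation}
Consider a Markov decision process (MDP) with finite state set $\mathcal{S}$,
finite action set $\mathcal{A}$, transition probabilities $P^a_{ss'}$ and expected
rewards $r(s,a)$. Throughout, $\gamma,\lambda\in(0,1)$, $\sigma\in[0,1]$, and
$\|\cdot\|$ is the sup-norm on $\mathbb{R}^{\mathcal{S}\times\mathcal{A}}$. For a
policy $\pi$, put
\[
(\Pp^{\pi}q)(s,a)=\sum_{s',a'}P^a_{ss'}\,\pi(s',a')\,q(s',a').
\]
The \emph{Bellman operator} and the \emph{Bellman optimality operator} are
\[
\T^{\pi}q=r+\gamma\Pp^{\pi}q,\qquad
(\T^{*}q)(s,a)=r(s,a)+\gamma\sum_{s'}P^a_{ss'}\max_{a'}q(s',a').
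\]
Averages and maxima are nonexpansive in the sup-norm, so
\begin{equation}\label{eq:basic}
\|\Pp^{\pi}q\|\le\|q\|,\qquad \|\T^*Q-\T^*q\|\le\gamma\|Q-q\|.
\end{equation}
The value functions $q^{\pi}$ and $q^*$ are the unique fixed points of $\T^\pi$
and $\T^*$. A policy $\pi$ is \emph{greedy} for $Q$ if each $\pi(s,\cdot)$ is
supported on the maximizers of $Q(s,\cdot)$. In that case $\T^\pi Q=\T^*Q$.

\section{Mixed-sampling Operator}
This section recalls the operator, writes it as a one-step recursion, and proves
the bound on which all our convergence results rest.

\subsection{Recursive Form}
\begin{definition}[Yang et al.\ \cite{yang2018}]
Let $\pi$ be a target policy, and let the trajectory $(S_t,A_t,R_t)_{t\ge0}$
follow a behavior policy $\mu$. The $\lambda$-version of the mixed-sampling
operator is
\[
(\T^{\pi,\mu}_{\sigma,\lambda}Q)(s,a)=Q(s,a)+
\mathbb{E}_\mu\Big[\sum_{t\ge0}(\gamma\lambda)^t\delta_t\,\Big|\,S_0=s,\,A_0=a\Big],
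\]
where
\[
\delta_t=R_t+\gamma\sigma Q(S_{t+1},A_{t+1})
+\gamma(1-\sigma)\sum_{a'}\pi(S_{t+1},a')Q(S_{t+1},a')-Q(S_t,A_t).
\]
\end{definition}

Let $\pi$ be greedy for $Q$, and write
\[
Q^+=\T^{\pi,\mu}_{\sigma,\lambda}Q,\qquad \F^\mu=\sigma\T^\mu+(1-\sigma)\T^*.
\]
The conditional mean of $\delta_t$ given $(S_t,A_t)$ is $(\F^\mu Q-Q)(S_t,A_t)$.
Hence
\begin{equation}\label{eq:series}
Q^+-Q=\sum_{t\ge0}(\gamma\lambda\Pp^\mu)^t(\F^\mu Q-Q).
\end{equation}
Separating the term $t=0$ gives
\begin{equation}\label{eq:rec}
Q^+=\F^\mu Q+\gamma\lambda\Pp^\mu(Q^+-Q).
\end{equation}
Writing a $\lambda$-return recursively in this way is a classical device
\cite{watkins1989,bertsekas1996}.

\subsection{Upper Error Bound}
Define
\begin{equation}\label{eq:rho}
\rho=\frac{\gamma(1-\sigma+|\sigma-\lambda|)}{1-\gamma\lambda}
=\frac{\gamma(1+\lambda-2\min\{\sigma,\lambda\})}{1-\gamma\lambda}.
\end{equation}
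Then $\rho>0$, and $\rho<1$ exactly when
$\lambda<\sigma+\frac{1-\gamma}{2\gamma}$.

\begin{theorem}\label{thm:op}
For all $Q$ and $q$, every policy $\mu$, and every $\pi$ greedy for $Q$,
\[
\|\T^{\pi,\mu}_{\sigma,\lambda}Q-q\|\le
\rho\,\|Q-q\|+\frac{\|\F^\mu q-q\|}{1-\gamma\lambda}.
\]
\end{theorem}
\begin{proof}
Put $e=Q-q$ and $e^+=Q^+-q$. Substituting $\T^\mu Q=\T^\mu q+\gamma\Pp^\mu e$ and
$Q^+-Q=e^+-e$ in \eqref{eq:rec} gives
\begin{equation}\label{eq:id}
e^+=(\F^\mu q-q)+(1-\sigma)(\T^*Q-\T^*q)
+\gamma(\sigma-\lambda)\Pp^\mu e+\gamma\lambda\Pp^\mu e^+ .
\end{equation}
By \eqref{eq:basic},
\[
\|e^+\|\le\|\F^\mu q-q\|+\gamma(1-\sigma+|\sigma-\lambda|)\|e\|
+\gamma\lambda\|e^+\|.
\]
Move the last term to the left and divide by $1-\gamma\lambda$.
\end{proof}

\begin{remark}
For $\sigma=0$ and $q=q^*$, equation \eqref{eq:id} is the identity in the proof of
\cite[Lemma~2]{harutyunyan2016}, multiplied by $I-\gamma\lambda\Pp^\mu$. In that
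case we save only the inverse and the estimate of its norm. For general $\sigma$,
\eqref{eq:id} replaces the splitting in \cite{yang2018} and both contraction
results quoted there. Splitting also loses accuracy: it amounts to bounding
$|\sigma-\lambda|$ by $\sigma(1-\lambda)+(1-\sigma)\lambda$.
\end{remark}

\section{$Q(\sigma,\lambda)$ Control Algorithm}
Given any $Q_0$ and any sequence of behavior policies $\mu_k$, the control
algorithm is
\begin{equation}\label{eq:alg}
Q_{k+1}=\T^{\pi_k,\mu_k}_{\sigma,\lambda}Q_k,\qquad
\pi_k\text{ greedy for }Q_k .
\end{equation}
Write
\[
E_k=\|Q_k-q^*\|,\qquad b_k=\|\T^{\mu_k}q^*-q^*\|,\qquad
\eta=\frac{\gamma(1+\lambda-2\lambda\sigma)}{1-\gamma\lambda}.
\]
The number $b_k$ measures the loss from choosing the next action by $\mu_k$
instead of optimally. It is at most $2\|q^*\|$, and it vanishes exactly when
$q^{\mu_k}=q^*$. Since $\min\{\sigma,\lambda\}\ge\lambda\sigma$, we have
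$\rho\le\eta$, with strict inequality for $0<\sigma<1$.

In this notation the original statement reads as follows.

\begin{claim}[Theorem 3 of \cite{yang2018}]
Every sequence \eqref{eq:alg} satisfies $E_{k+1}\le\eta E_k$. If
$\lambda<\frac{1-\gamma}{2\gamma}$, then $Q_k\to q^*$ and $E_k=O(\eta^k)$.
\end{claim}

Both assertions fail for every $\sigma>0$ (Proposition~\ref{prop:false}). The
argument in \cite{yang2018} treats $q^*$ as the fixed point of the
Sarsa$(\lambda)$ part of the operator, whose fixed point is in fact $q^{\mu_k}$.

\subsection{Arbitrary Behavior Policies}
\begin{theorem}[Corrected control theorem]\label{thm:main}
Every sequence \eqref{eq:alg} satisfies
\begin{equation}\label{eq:main}
E_{k+1}\le\rho E_k+\frac{\sigma b_k}{1-\gamma\lambda}
\qquad\text{and}\qquad \sigma b_k\le2(E_k+E_{k+1}).
\end{equation}
If $\lambda<\sigma+\frac{1-\gamma}{2\gamma}$, then:
\begin{enumerate}
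\item[(a)] $Q_k\to q^*$ if and only if $\sigma b_k\to0$;
\item[(b)] for each $\theta\in(\rho,1)$, $E_k=O(\theta^k)$ if and only if
$\sigma b_k=O(\theta^k)$;
\item[(c)] $E_k=O(\rho^k)$ whenever $\sum_k\sigma b_k\rho^{-k}<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $q=q^*$, so that $\|\F^{\mu_k}q-q\|=\sigma b_k$. The first inequality is
Theorem~\ref{thm:op}. For the second, solve \eqref{eq:id} for $\F^{\mu_k}q-q$ and
take norms. The resulting coefficients $1+\gamma\lambda$ and
$\gamma(1-\sigma+|\sigma-\lambda|)$ are at most $2$.

The second inequality gives necessity in (a) and (b). Iterating the first gives
\begin{equation}\label{eq:unroll}
E_k\le\rho^kE_0+\frac{1}{1-\gamma\lambda}\sum_{j<k}\rho^{k-1-j}\,\sigma b_j .
\end{equation}
As $\rho<1$, the sum tends to $0$ if $\sigma b_j\to0$. It is at most
$C\theta^k/(\theta-\rho)$ if $\sigma b_j\le C\theta^j$, and it is always at most
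$\rho^{k-1}\sum_j\sigma b_j\rho^{-j}$. This proves sufficiency in (a), (b) and (c).
\end{proof}

\begin{remark}
For a given $\mu_k$, the claimed inequality $E_{k+1}\le\eta E_k$ holds for all
$Q_k$ if and only if $\sigma b_k=0$. Indeed, the first inequality of
\eqref{eq:main} then gives it with $\rho$ in place of $\eta$, and the second, at
$Q_k=q^*$, gives the converse. In particular the whole Claim holds for $\sigma=0$.
For $0<\sigma<1$ and $\lambda<\frac{1-\gamma}{2\gamma}$, part (b) shows that the
claimed rate $O(\eta^k)$ holds if and only if $b_k=O(\eta^k)$. For $\sigma=1$,
where $\rho=\eta$, this condition is necessary and $\sum_k b_k\eta^{-k}<\infty$ is
sufficient.
\end{remark}

\subsection{Fixed and Nearly Greedy Behavior Policies}
With a fixed behavior policy, the Claim becomes true once its limit is changed.

\begin{corollary}\label{cor:fixed}
Let $\mu_k=\mu$ for all $k$, and let $\bar q$ be the unique fixed point of the
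$\gamma$-contraction $\F^\mu$. Then
\[
\|Q_{k+1}-\bar q\|\le\rho\|Q_k-\bar q\|\le\eta\|Q_k-\bar q\|.
\]
Moreover, $\bar q=q^*$ if and only if $\sigma=0$ or $q^\mu=q^*$.
\end{corollary}
\begin{proof}
Take $q=\bar q$ in Theorem~\ref{thm:op}. The last assertion follows from
$\F^\mu q^*-q^*=\sigma(\T^\mu q^*-q^*)$.
\end{proof}

At $\sigma=\lambda$ this recovers the limit and rate of
\cite[Theorem~2]{kozuno2021}. Fixed points of such mixtures also appear in
\cite{harutyunyan2016,shani2019}.

One can instead keep the limit $q^*$ and let exploration decay, as Singh et al.\
\cite{singh2000} do for one-step Sarsa.

\begin{corollary}\label{cor:greedy}
Let $\lambda<\frac{1-\gamma}{2\gamma}$ and
$\mu_k=(1-\epsilon_k)\pi_k+\epsilon_k\nu_k$, where the $\nu_k$ are arbitrary
policies and $\epsilon_k\in[0,1]$. If $\epsilon_k\to0$, then $Q_k\to q^*$. If
$\sum_k\epsilon_k\rho^{-k}<\infty$, then $E_k=O(\rho^k)$, and hence
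$E_k=O(\eta^k)$.
\end{corollary}
\begin{proof}
For every $q$ we have $\|\T^{\mu_k}q-\T^{\pi_k}q\|\le2\epsilon_k\|q\|$. The
sequence $Q_k$ is bounded by \eqref{eq:unroll}, so
$\|\F^{\mu_k}Q_k-\T^*Q_k\|=O(\epsilon_k)$. Subtracting $q^*$ from \eqref{eq:rec}
now yields
\[
(1-\gamma\lambda)E_{k+1}\le\gamma(1+\lambda)E_k+O(\epsilon_k).
\]
Since $\gamma(1+\lambda)<1-\gamma\lambda$, we get $E_k\to0$. The MDP is finite, so
for large $k$ every maximizer of $Q_k(s,\cdot)$ also maximizes $q^*(s,\cdot)$. Then
$\T^{\pi_k}q^*=q^*$ and $b_k\le2\epsilon_k\|q^*\|$, and
Theorem~\ref{thm:main}(c) gives the rate.
\end{proof}

When $\epsilon_k=0$, the iteration is $\lambda$-policy iteration, whose convergence
is due to Bertsekas and Ioffe \cite{bertsekas1996}. The step in which greedy
policies become optimal is standard in that analysis.

\section{A Two-state Example}\label{sec:ex}
Let $\mathcal{S}=\mathcal{A}=\{-1,+1\}$, and let action $a$ lead to state $a$. The
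reward is $-1$ for \emph{staying} ($a=s$) and $0$ for \emph{switching} ($a=-s$).
Then $\T^*r=r$, so $q^*=r$. Let $\mu$ be the policy that always stays.

Consider $Q(s,a)=r(s,a)+x+ya$ with $x,y\in\mathbb{R}$. Let $c$ be the point of
$[-\frac12,\frac12]$ nearest to $y$, and put $h=|y|-|c|$. Since
$\max\{-ya,\,ya-1\}=h-ca$ for $a=\pm1$, we have
\[
\T^*Q=r+\gamma(x+h-ca),\qquad \T^\mu Q=r+\gamma(x-1+ya).
\]
Thus $\F^\mu Q-Q$ depends only on $a$. Such functions are fixed by $\Pp^\mu$, so
\eqref{eq:series} gives $Q^+=Q+(\F^\mu Q-Q)/(1-\gamma\lambda)=r+x^++y^+a$, where
\begin{equation}\label{eq:xy}
x^+=\frac{\gamma\big[(1-\lambda)x-\sigma+(1-\sigma)h\big]}{1-\gamma\lambda},
\qquad
y^+=-\frac{\gamma\big[(1-\sigma)c+(\lambda-\sigma)y\big]}{1-\gamma\lambda}.
\end{equation}
The fixed point of $\F^\mu$ is $\bar q=r+\bar x$, with
$\bar x=-\gamma\sigma/(1-\gamma)$.

\subsection{Failure of the Original Statement}
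\begin{proposition}\label{prop:false}
For all $\gamma,\lambda\in(0,1)$ and $\sigma\in(0,1]$, the iteration with
$\mu_k=\mu$ and $Q_0=q^*$ has
\[
E_0=0,\qquad E_1=\frac{\gamma\sigma}{1-\gamma\lambda}>0,\qquad
\lim_{k\to\infty}E_k=\frac{\gamma\sigma}{1-\gamma}>0 .
\]
\end{proposition}
\begin{proof}
Start \eqref{eq:xy} at $x_0=y_0=0$. Then $y_k=0$ for all $k$, and
$x_1=-\gamma\sigma/(1-\gamma\lambda)$. Each step multiplies $x_k-\bar x$ by
$\gamma(1-\lambda)/(1-\gamma\lambda)<1$, so $x_k\to\bar x$.
\end{proof}

Here $b_0=\gamma$, so the bias term in \eqref{eq:main} is attained. The failure
persists when every action is explored. If the behavior policy stays with
probability $p\in(0,1)$, the same calculation with $y=0$ holds with $\sigma$
replaced by $p\sigma$. This includes $\epsilon$-greedy behavior with a constant
$\epsilon>0$.

\begin{remark}
Requiring $\mu_k=\pi_k$ does not rescue the claimed one-step inequality. Take
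$Q_0\equiv-\frac12$ and $\pi_0=\mu_0=\mu$, which is greedy for $Q_0$. Then
$E_0=\frac12$, and the unique solution of \eqref{eq:rec} is
$Q_1=r-\frac{\gamma(1+\lambda)}{2(1-\gamma\lambda)}$. Hence
$E_1/E_0=\frac{\gamma(1+\lambda)}{1-\gamma\lambda}>\eta$ for every $\sigma>0$.
Raising the two values $Q_0(s,s)$ slightly removes the ties and keeps the strict
inequality.
\end{remark}

\subsection{Sharpness of the Rate and the Range}
\begin{proposition}\label{prop:sharp}
Let $\mu_k=\mu$ in the example. If $\rho<1$, some $Q_0\ne\bar q$ gives
$\|Q_k-\bar q\|=\rho^k\|Q_0-\bar q\|$ for all $k$. If $\rho\ge1$, some $Q_0$ gives a
sequence $Q_k$ with no limit.
\end{proposition}
\begin{proof}
If $\sigma\ge\lambda$, then $\rho=\gamma(1-\lambda)/(1-\gamma\lambda)<1$. Taking
$x_0=\bar x+1$ and $y_0=0$ gives $Q_k-\bar q\equiv\rho^k$.

If $\sigma<\lambda$, take $x_0=\bar x$ and $y_0=\frac12$. When $\rho<1$, induction
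on \eqref{eq:xy}, with $c=y$ and $h=0$, gives $x_k=\bar x$ and $y_k=(-\rho)^k/2$.
When $\rho\ge1$, \eqref{eq:xy} shows that $|y|\ge\frac12$ implies
$|y^+|\ge\rho/2\ge\frac12$, with $y^+$ opposite in sign to $y$. So $y_k$, and hence
$Q_k$, has no limit.
\end{proof}

Together with Corollary~\ref{cor:fixed}, this shows that \eqref{eq:alg} converges
for all MDPs, all fixed behavior policies and all $Q_0$ if and only if
$\lambda<\sigma+\frac{1-\gamma}{2\gamma}$. In particular, the threshold of
\cite{harutyunyan2016} for $\sigma=0$ is exact. An oscillating example for
$\sigma=0$ and $\lambda=1$ was given earlier in \cite{kozuno2021}.

\section{Conclusion}
The control theorem of \cite{yang2018} is valid as stated only at $\sigma=0$. For
general $\sigma$, the identity \eqref{eq:id} yields its corrected form, with a sharp
contraction factor, a sharp bias term, and an exact condition for convergence to
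$q^*$. Like that theorem, our results concern the expected off-line iteration. We
make no claim about the sampled on-line algorithm in Theorem~4 of \cite{yang2018}.

\end{document}
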